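# Stochastic Gradient Descent with General Noise Models: A Correction and a Short Proof by Test Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Patel and Zhang (2021) concerns stochastic gradient descent (SGD) with matrix-valued learning rates, a locally Hölder gradient and locally bounded noise. It asserts that the norm of the iterates either diverges or converges, and that in the second case the objective converges and the gradient tends to zero. We show that the theorem is false as stated, so no proof at full strength exists: both the dichotomy and the gradient assertion have counterexamples. We prove the objective assertion under the original hypotheses, the gradient assertion when the condition numbers are bounded, and the dichotomy under two further hypotheses. None of the three additions can be dropped. The proof applies one short martingale argument to three test functions, with no crossing times, time windows or argument by contradiction.

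## 1 Introduction

Consider minimizing $F(\theta)=\mathbb E[f(\theta,X)]$ over $\theta\in\mathbb R^p$ by SGD, with iterates $\theta_k$. Dots denote derivatives, primes denote transposes, and norms are Euclidean. Define

$$\mathcal A_1=\{\|\theta_k\|\to\infty\},\qquad \mathcal A_2=\{\|\theta_k\|\text{ has a finite limit}\}.$$

Under Properties 1–3 and Assumptions 1–4 below, Theorem 2 of Patel and Zhang (2021) makes three claims.

- **(a)** $\mathbb P[\mathcal A_1]+\mathbb P[\mathcal A_2]=1$.
- **(b)** Almost surely on $\mathcal A_2$, $F(\theta_k)$ has a finite limit.
- **(c)** Almost surely on $\mathcal A_2$, $\dot F(\theta_k)\to0$.

In results of this kind, the hard step is to pass from $\liminf_k\|\dot F(\theta_k)\|=0$ to a limit. Earlier work takes this step in four ways.

1. Patel and Zhang (2021) argue from the Borel–Cantelli lemma that a fixed level is crossed only finitely often. That argument has a gap, which we locate in Section 3. The dichotomy is asserted again by Patel, Zhang and Tian (2022).
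2. Bertsekas and Tsitsiklis (2000) study the excursions of the gradient norm between two levels, for a globally Lipschitz gradient. Orabona (2020) simplifies this considerably by means of a lemma on sequences, and Li and Milzarek (2022) give an abstract version.
3. Dereich and Kassing (2021, Theorem 1.1) give the closest result and the shortest proof we know for locally Hölder gradients. They suppose that the gradient is large along a subsequence, attach a time window to each term, and thin the windows until they are disjoint. They then bound the displacement within each window and reach a contradiction.
4. Bottou (1998) needs no such pathwise analysis, because he uses $\|\dot F\|^2$ as a second Lyapunov function. This requires additional derivatives of $F$, which are not available here.

### Contributions

1. We show that Bottou's strategy works without additional derivatives if $\|\dot F\|^2$ is replaced by a smoothed indicator of the set where the gradient is large. The hard step then becomes a second application of the result that gives convergence of the objective. This proves (b) as stated, and (c) for bounded condition numbers. The latter conclusion also follows from the theorem of Dereich and Kassing, so our contribution to it is the proof.
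2. A third test function yields a corrected dichotomy. The gradient argument also covers, unchanged, the globally Hölder setting with possibly unbounded iterates.
3. We disprove (a) and (c). Claim (a) fails even for the scalar learning rate $1/(k+1)$. Claim (c) fails even without noise, for an analytic objective and condition numbers that grow arbitrarily slowly.

The positive results use only elementary analysis, the convergence theorems for $L^2$-bounded martingales and nonnegative supermartingales, and uniform integrability.

### Organization

Section 2 specifies the algorithm. Section 3 proves the corrected main theorem, and Section 4 treats globally Hölder gradients. Section 5 records what remains open. The appendices contain two technical lemmas, the counterexamples and an extension.

## 2 Stochastic Gradient Descent

Fix $\theta_0\in\mathbb R^p$; a random starting point is handled by conditioning. Given independent copies $X_1,X_2,\dots$ of $X$ and deterministic matrices $M_k$, set

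$$\theta_{k+1}=\theta_k-M_k\dot f(\theta_k,X_{k+1}).\tag{1}$$

Write $\mathcal F_k=\sigma(X_1,\dots,X_k)$, $g_k=\dot F(\theta_k)$ and $\Delta_k=\theta_{k+1}-\theta_k$. One exponent $\alpha\in(0,1]$ is fixed throughout. The first four properties are those of Patel and Zhang.

**Property 1.** Each $M_k$ is symmetric and positive definite.

Let $\lambda_k$ and $\mu_k$ be the largest and smallest eigenvalues of $M_k$, and let $\kappa_k=\lambda_k/\mu_k$.

**Property 2.** $\sum_k\lambda_k^{1+\alpha}<\infty$.

**Property 3.** $\sum_k\mu_k=\infty$.

**Property 4.** $\lambda_k^\alpha\kappa_k\to0$.

Even together, these do not force the gradient to vanish. We therefore use a fifth property, which holds for every scalar learning rate.

**Property 5.** $\bar\kappa:=\sup_k\kappa_k<\infty$.

## 3 A Test Function Theorem and Its Consequences

We keep the four assumptions of Patel and Zhang. The first two ask for a lower bound and for unbiased stochastic gradients.

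**Assumption 1.** $F\ge F_{l.b.}$ for some $F_{l.b.}\in\mathbb R$.

**Assumption 2.** $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$ for every $\theta$.

The other two are local and place no restriction on growth at infinity.

**Assumption 3.** $\mathbb E\|\dot f(\theta,X)\|^2\le G(\theta)$ for an upper semi-continuous $G:\mathbb R^p\to[0,\infty)$.

**Assumption 4.** $\dot F$ is $\alpha$-Hölder continuous on every compact set.

Call a $C^1$ function $H:\mathbb R^p\to\mathbb R$ a *test function on* a closed set $A$ if, for some constant $C$,

$$\|\dot H(\theta)\|\le C\quad\text{and}\quad\|\dot H(\theta+h)-\dot H(\theta)\|\le C\|h\|^\alpha\qquad(\theta\in A,\ \|h\|\le1).\tag{2}$$

**Theorem 1 (Test Function Theorem).** *Suppose Properties 1–2 and Assumptions 2–3 hold. Let $G$ be bounded on a closed set $A$, let $H$ be a test function on $A$, and put*

$$I_k=\mathbf 1[\theta_k\in A],\qquad D_k=I_k\big(H(\theta_{k+1})-H(\theta_k)+\dot H(\theta_k)'M_kg_k\big).$$

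*Then, almost surely, $\sum_kD_k$ converges and $I_k\Delta_k\to0$.*

*Proof.* Enlarge $C$ so that $G\le C^2$ on $A$, and split

$$D_k=I_k\dot H(\theta_k)'(\Delta_k+M_kg_k)+I_k\big(H(\theta_{k+1})-H(\theta_k)-\dot H(\theta_k)'\Delta_k\big).$$

The first terms are martingale differences with variances at most $C^4\lambda_k^2$. These variances are summable, so the first series converges almost surely.

By Jensen's inequality, $\mathbb E\sum_kI_k\|\Delta_k\|^{1+\alpha}\le C^{1+\alpha}\sum_k\lambda_k^{1+\alpha}<\infty$. Hence, almost surely, $\sum_kI_k\|\Delta_k\|^{1+\alpha}<\infty$ and $I_k\Delta_k\to0$. Once $I_k\|\Delta_k\|\le1$, the mean value theorem and (2) bound the second term in absolute value by $CI_k\|\Delta_k\|^{1+\alpha}$. ∎

For $H=F$ this decomposition is standard; see, for example, Dereich and Kassing (2021, Section 3). The simplification comes from using it for other functions too.

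**Corollary 1.** *Suppose Properties 1–3 and Assumptions 1–3 hold. Let $A$ be a closed set on which $G$ is bounded and $F$ is a test function. Almost surely on $\{\theta_k\in A\text{ for all }k\}$, the sequence $F(\theta_k)$ has a finite limit and $\liminf_k\|g_k\|=0$. If Property 5 holds, then also $g_k\to0$.*

*Proof.* We work on the stated event, where every $I_k$ equals one.

*The objective.* By Theorem 1 with $H=F$, the sequence $F(\theta_n)+\sum_{k<n}g_k'M_kg_k$ converges. Its first term is bounded below and its second is nondecreasing, so both converge. In particular,

$$\sum_k\mu_k\|g_k\|^2\le\sum_kg_k'M_kg_k<\infty,\tag{3}$$

and Property 3 gives $\liminf_k\|g_k\|=0$.

*The gradient.* Fix $\delta>0$. By (2) for $F$, there is $r>0$ such that $\|\dot F(\theta+h)-\dot F(\theta)\|\le\delta$ whenever $\theta\in A$ and $\|h\|\le r$. Take a smooth probability density $\rho$ supported in $\{\|h\|\le r\}$, and set

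$$H(\theta)=\int\rho(h)\,\mathbf 1\big[\|\dot F(\theta+h)\|\ge2\delta\big]\,dh.$$

As a mollified indicator, $H$ has values in $[0,1]$ and bounded first and second derivatives, so it is a test function. On $A$, it equals $1$ where $\|\dot F\|\ge3\delta$ and $0$ where $\|\dot F\|<\delta$. The latter points are minima of $H$, so $\dot H$ vanishes there too. Thus, for some constant $c$,

$$H\le c\|\dot F\|^2\quad\text{and}\quad\|\dot H\|\le c\|\dot F\|\qquad\text{on }A.$$

By (3) and Property 5,

$$\sum_k|\dot H(\theta_k)'M_kg_k|\le c\bar\kappa\sum_k\mu_k\|g_k\|^2<\infty\qquad\text{and}\qquad\sum_k\mu_kH(\theta_k)<\infty.$$

The first bound and Theorem 1 show that $H(\theta_k)$ converges. The second bound and Property 3 show that the limit is zero. Hence $\|g_k\|<3\delta$ for all large $k$. Apply this with $\delta=1,\frac12,\frac13,\dots$ ∎

We can now state the corrected main theorem. Let $\mathcal B=\{\sup_k\|\theta_k\|<\infty\}$, an event that contains $\mathcal A_2$. Call $F$ *coercive* if $F(\theta)\to\infty$ as $\|\theta\|\to\infty$.

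**Theorem 2.** *Suppose Properties 1–3 and Assumptions 1–4 hold. The following are true with probability one.*

1. *On $\mathcal B$, $F(\theta_k)$ has a finite limit and $\liminf_k\|g_k\|=0$. In particular, if $\theta_k$ converges, its limit is stationary.*
2. *If Property 5 holds, then $g_k\to0$ on $\mathcal B$.*
3. *If $F$ is coercive, then $\mathcal A_1$ or $\mathcal B$ occurs.*
4. *If Property 5 holds and the set of stationary points is totally disconnected (for example, countable), then on $\mathcal B$ the iterates converge to a stationary point.*

*Hence (b) holds as stated, (c) holds under Property 5, and (a) holds under the hypotheses of parts 3 and 4 together.*

*Proof.* On a compact set, $G$ is bounded and $F$ is a test function. Parts 1 and 2 follow by applying Corollary 1 to the closed balls of integer radius about the origin.

For part 3, fix $n\in\mathbb N$. Take the compact set $A=\{F\le n\}$ and the bounded function $H=(n-F)_+^2$. Its gradient $-2(n-F)_+\dot F$ is locally $\alpha$-Hölder, so Theorem 1 applies. For every $k$,

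$$H(\theta_{k+1})-H(\theta_k)\ge D_k,$$

because $\dot H(\theta_k)'M_kg_k\le0$ if $\theta_k\in A$, while $H(\theta_k)=D_k=0$ otherwise. So $H(\theta_m)-\sum_{k<m}D_k$ is nondecreasing and bounded, and $H(\theta_m)$ converges. Since this holds for every $n$, $F(\theta_m)$ has a limit in $(-\infty,\infty]$. An infinite limit gives $\mathcal A_1$ by continuity of $F$. A finite limit gives $\mathcal B$ by coercivity.

For part 4, Theorem 1 gives $\Delta_k\to0$ on $\mathcal B$, so the set of cluster points is connected (Lemma 1 in Appendix A). By part 2 it consists of stationary points, so it is a single point. ∎

None of the three added hypotheses can be removed. The following result is proved in Appendix B.

**Proposition 1.** *There are three problems, each satisfying Properties 1–4 and Assumptions 1–4 with $\alpha=1$, that behave as follows.*

1. *(Without Property 5.) $F$ is analytic and coercive, with finitely many stationary points and a globally Lipschitz gradient, and there is no noise. Claim (c) fails, and after a translation so does (a). Given any sequence $K_k\to\infty$, one can arrange that $\kappa_k\le K_k$ for all large $k$.*
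2. *(Without total disconnectedness.) $F$ is coercive, $M_k=I/(k+1)$, and there is no noise. Claim (a) fails.*
3. *(Without coercivity.) $p=1$, $M_k=1/(k+1)$, and $F$ has no stationary points. Almost surely, $\liminf_k|\theta_k|<\infty=\limsup_k|\theta_k|$.*

**Remark.** The Capture Theorem of Patel and Zhang (their Theorem 1) says that the iterates exit any given closed ball only finitely often. Its proof shows that, for each $\epsilon>0$, only finitely many exits overshoot by $\epsilon$. This still permits infinitely many exits with overshoots tending to zero. For example, take $f(\theta,X)=(\theta-X)^2/2$ with $X$ a fair sign and $M_k=1/(k+1)$. Then $k\theta_k$ is a simple random walk, which steps from $0$ to $-1$ infinitely often. So $\theta_k$ exits $[0,2]$ infinitely often. Their proofs of gradient convergence use the same passage to $\epsilon=0$.

## 4 Global Hölder Continuity and Expected Smoothness

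Theorem 3 of Patel and Zhang allows unbounded iterates, at the price of two global assumptions.

**Assumption 5.** $\mathbb E\|\dot f(\theta,X)\|^2\le C_1+C_2(F(\theta)-F_{l.b.})+C_3\|\dot F(\theta)\|^2$ for constants $C_1,C_2,C_3\ge0$.

**Assumption 6.** $\dot F$ is $\alpha$-Hölder continuous on $\mathbb R^p$, with constant $L>0$.

They assert the three conclusions below under Properties 1–4. The first two need only Properties 1–2. The third is false under Properties 1–4, by Proposition 1(1), and becomes true when Property 5 replaces Property 4.

**Theorem 3.** *Suppose Properties 1–2 and Assumptions 1, 2, 5 and 6 hold.*

1. *$F(\theta_k)$ converges almost surely to an integrable random variable $F_{\lim}$.*
2. *$\sup_k\mathbb E[F(\theta_k)]<\infty$, and $(F(\theta_k)-F_{l.b.})^\gamma\to(F_{\lim}-F_{l.b.})^\gamma$ in $L^1$ for each $\gamma\in[0,1)$.*
3. *If Properties 3 and 5 also hold, then $\|g_k\|\to0$ almost surely and in $L^1$.*

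*Proof.* We start from the usual descent estimate, as do Lei et al. (2019) and Patel and Zhang. Let $V=1+F-F_{l.b.}\ge1$. By the mean value theorem,

$$0\le V(\theta+h)\le V(\theta)+\dot F(\theta)'h+L\|h\|^{1+\alpha}.$$

Taking $h=-\dot F(\theta)/(2L)$ and using $t^{1+\alpha}\le1+t^2$ gives $\|\dot F\|^2\le4L(1+L)V$. So Assumption 3 holds with $G=cV$ for some constant $c$. Taking $\theta=\theta_k$ and $h=\Delta_k$ gives

$$\mathbb E[V(\theta_{k+1})\mid\mathcal F_k]\le(1+b_k)V(\theta_k),\qquad b_k=L(1+c)\lambda_k^{1+\alpha}.$$

Thus $V(\theta_k)/\prod_{j<k}(1+b_j)$ is a nonnegative supermartingale, and the product converges by Property 2. This proves part 1 and $\sup_k\mathbb E[V(\theta_k)]<\infty$. For $0<\gamma<1$, the powers in part 2 are bounded in $L^{1/\gamma}$. They are therefore uniformly integrable and converge in $L^1$. The case $\gamma=0$ is trivial.

By part 1, almost every path stays in one of the sets $\{V\le n\}$, $n\in\mathbb N$. On each of these sets, $G$ is bounded and $F$ is a test function. Corollary 1 gives $g_k\to0$ almost surely. Since $\|g_k\|$ is bounded in $L^2$, it also tends to zero in $L^1$. ∎

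## 5 Conclusion

Theorem 1, applied to $F$, to a smoothed indicator and to $(n-F)_+^2$, gives convergence of the objective, convergence of the gradient and the dichotomy. Wherever we assume more than Patel and Zhang, a counterexample shows that their statement needs an additional hypothesis.

### Limitations

We have not proved the original theorem at full strength, because it is false. Our added hypotheses cannot be dropped, but they are not necessary in every individual problem. For instance, Appendix C replaces Property 5 by an averaged condition.

### Future Work

It would be useful to characterize the sequences $\{M_k\}$ for which (c) holds for every problem satisfying Assumptions 1–4. We do not know whether the condition in Appendix C is necessary for this.

## References

- P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
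- D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10, 2000.
- M. Besançon and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.
- L. Bottou. Online algorithms and stochastic approximations. In D. Saad (ed.), *Online Learning and Neural Networks*. Cambridge University Press, 1998.
- S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385, 2021.
- Y. Lei, T. Hu, G. Li and K. Tang. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. *IEEE Trans. Neural Netw. Learn. Syst.*, 2019.
- X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. *NeurIPS*, 2022.
- F. Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com, 2020.
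- A. M. Ostrowski. *Solution of Equations and Systems of Equations*. Academic Press, 1966.
- V. Patel and S. Zhang. Stochastic gradient descent on nonconvex functions with general noise models. arXiv:2104.00423, 2021.
- V. Patel, S. Zhang and B. Tian. Global convergence and stability of stochastic gradient descent. *NeurIPS*, 2022.

## Appendix A: Technical Lemmas

The first lemma is classical (Ostrowski, 1966).

**Lemma 1.** *The cluster points of a bounded sequence in $\mathbb R^p$ whose increments tend to zero form a connected set.*

*Proof.* Suppose the set splits into two nonempty compact parts at distance $3\epsilon>0$. Eventually every term is within $\epsilon$ of one of the parts and every increment is shorter than $\epsilon$. The sequence then stays near one part, so the other contains no cluster point, which is absurd. ∎

The second lemma is needed only for a counterexample. Its matrix is the familiar quasi-Newton update of a multiple of the identity.

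**Lemma 2.** *If $g'd>0$, there is a symmetric matrix $M$ with $Mg=d$ whose eigenvalues lie between $g'd/(2\|g\|^2)$ and $2\|d\|^2/(g'd)$.*

*Proof.* Let $u=d/\|d\|$ and $v=g/\|g\|$, and let $\beta$ be the angle between them. The matrix

$$M=\frac{\|d\|^2}{g'd}\,(I+uu'-vv')$$

satisfies $Mg=d$. Now $uu'-vv'$ has rank at most two and trace zero, and its square has trace $2\sin^2\beta$. Its eigenvalues therefore lie in $\{0,\pm\sin\beta\}$. The bounds follow from $1-\sin\beta\ge\frac12\cos^2\beta$ and $1+\sin\beta\le2$. ∎

## Appendix B: Analysis of the Counterexamples

The three subsections prove the three parts of Proposition 1.

### B.1 Unbounded Condition Numbers

For $\theta=(x,y,z)$, let

$$f(\theta,X)=F(\theta)=xy+\big(\sqrt{1+\|\theta\|^2}-2\big)^2.$$

This function is analytic and has a bounded Hessian. It is coercive because $xy\ge-\|\theta\|^2/2$. Its gradient is $(y,x,0)+\big(2-4/\sqrt{1+\|\theta\|^2}\big)\theta$. A nonzero stationary point is thus an eigenvector of $(x,y,z)\mapsto(y,x,0)$, and its norm is determined by the eigenvalue. The three eigenvalues are simple, so there are finitely many stationary points. On the sphere $\|\theta\|^2=3$ we have $F=xy$ and $\dot F=(y,x,0)$.

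We steer the iterates along a $C^1$ curve on this sphere. For $t\ge0$, put

$$s=t\,(\sin2\pi t)_+^2,\qquad x=e^{-t+s},\qquad y=e^{-t-s},\qquad w(t)=\big(x,y,\sqrt{3-x^2-y^2}\big).$$

Here $0<x,y\le1$ and $F(w(t))=e^{-2t}$, so $-\dot F(w(t))'\dot w(t)=2e^{-2t}$.

Divide each interval $[j,j+1]$ into $N_j$ equal parts, with $N_j$ a multiple of four. Let $0=t_0<t_1<\cdots$ be the nodes, and set $\theta_k=w(t_k)$ and $d_k=\theta_k-\theta_{k+1}$. *Stage $j$* consists of the indices with $t_k\in[j,j+1)$. Since $\dot w$ is uniformly continuous on $[j,j+1]$, for all large $N_j$ we have

$$N_j\,g_k'd_k\ge e^{-2t_k}\quad\text{and}\quad N_j\|d_k\|\le\max_{[j,j+1]}\|\dot w\|\qquad\text{throughout stage }j.$$

Lemma 2 supplies positive definite matrices with $M_kg_k=d_k$, so (1) and Property 1 hold. As $\|g_k\|^2\le2$, it also supplies a constant $B_j$, depending only on $j$, such that in stage $j$

$$\mu_k\ge\frac{e^{-2t_k}}{2N_j\|g_k\|^2},\qquad\lambda_k\le\frac{B_j}{N_j},\qquad\kappa_k\le B_j.$$

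Enlarge $N_j$ so that $N_j\ge2^jB_j^2$ and so that $K_k\ge B_{j+1}$ for all $k\ge N_j$. The remaining requirements follow.

- Stage $j$ contributes at most $2^{-j}$ to $\sum_k\lambda_k^2$, and $\lambda_k\kappa_k\le2^{-j}$ there. This gives Properties 2 and 4.
- On the second half of stage $j$, $s=0$ and $\|g_k\|^2=2e^{-2t_k}$, so $\mu_k\ge1/(4N_j)$. Each stage contributes at least $1/8$ to $\sum_k\mu_k$, which gives Property 3.
- From stage $1$ onward, $\kappa_k\le K_k$.

Since $\|\theta_k\|=\sqrt3$ for all $k$, the event $\mathcal A_2$ is certain. But at every node $j+\frac14$ we have $x=1$ and hence $\|g_k\|\ge1$. So (c) fails.

Finally, $w(j)\to(0,0,\sqrt3)$, while $w(j+\frac14)$ stays at distance at least one from that point. Moving the origin there preserves every hypothesis and makes (a) fail. ∎

### B.2 A Continuum of Stationary Points

We use a variant of the Mexican hat of Absil, Mahony and Andrews (2005). Besançon and Le (2026) use the same logarithmic spiral to show nonconvergence for constant step sizes and for AdaGrad.

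Let $f=F$ vanish on the closed unit disc in $\mathbb R^2$. At the point with polar coordinates $(1+s,\varphi)$, $s>0$, let

$$F=s^3e^{4\sin u},\qquad u=\varphi+\log s.$$

As $s\downarrow0$, its derivatives of order $j\le2$ are $O(s^{3-j})$. So $F$ is $C^2$, and it is nonnegative and coercive. The derivatives

$$\partial_sF=(3+4\cos u)F/s,\qquad\partial_\varphi F=4F\cos u$$

never vanish together, so there are no stationary points with $s>0$.

Treat $\varphi$ as a real number that varies continuously along each step. For small $s$, a gradient step with learning rate $\eta\le1$ has length $O(\eta s^2)$. Its distance from the unit circle therefore stays in $[s/2,2s]$, where the Hessians of $F$ and $u$ are $O(s)$ and $O(s^{-2})$. By Taylor's theorem, the changes in $F$ and $u$ over the step are

$$-\eta\|\dot F\|^2\big(1+O(s)\big)\qquad\text{and}\qquad-\eta s\,e^{4\sin u}(3+4\cos u)+O(\eta s^2),$$

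with absolute implied constants. On $[\pi,\pi+\frac12]$ we have $3+4\cos u\le-\frac12$. Hence there is $s_*>0$ such that every step from a point with $0<s\le s_*$

- stays outside the disc and does not increase $F$;
- changes $u$ by at most $\frac12$; and
- increases $u$ if $u\in[\pi,\pi+\frac12]$.

Start at $u_0=\pi$ and $s_0=e^{-2}s_*$, with $M_k=I/(k+1)$. By induction, $e^{-4}s_k^3\le F(\theta_k)\le s_0^3$, so that $0<s_k\le s_*$, and also $u_k\ge\pi$.

By Theorem 2(1), the gradient tends to zero along a subsequence, so $s_k\to0$ along it. Since $F(\theta_k)$ is nonincreasing, $s_k\to0$ along the whole sequence. Then $\varphi_k\ge\pi-\log s_k\to\infty$, with increments tending to zero. Every point of the unit circle is therefore a cluster point. Moving the origin to $(1,0)$ makes (a) fail. ∎

### B.3 A Noncoercive Objective

Let $X$ be a fair sign and $\sigma(\theta)=(\exp(e^\theta)-e)_+$. Define

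$$F(\theta)=-\arctan\theta,\qquad f(\theta,X)=F(\theta)-X\int_0^\theta\sigma(t)\,dt.$$

Assumptions 1–4 hold with $G=1+\sigma^2$. With $\theta_0=0$ and $M_k=1/(k+1)$, we have $\theta_n=S_n+Y_n$, where

$$S_n=\sum_{k<n}\frac1{(k+1)(1+\theta_k^2)},\qquad Y_n=\sum_{k<n}a_kX_{k+1},\qquad a_k=\frac{\sigma(\theta_k)}{k+1}.$$

Each $Y_n$ takes finitely many values, so $\{Y_n\}$ is a martingale.

Since $F$ has no stationary points, Theorem 2(1) shows that the iterates are almost surely unbounded. From a negative position they increase deterministically, by steps of at most one, until they enter $[0,1]$. So $|\theta_k|\to\infty$ is possible only on the event $E=\{\theta_k\to+\infty\}$. It remains to show that $\mathbb P[E]=0$.

If $a_k>\theta_k+1$, then $\theta_{k+1}<0$ with conditional probability at least $\frac12$. By Lévy's conditional Borel–Cantelli lemma, almost surely on $E$ we have $a_k\le\theta_k+1$ for all large $k$. The growth of $\sigma$ then forces $\theta_k=O(\log\log k)$. Hence $S_n\ge c\log n/(\log\log n)^2$ for large $n$, with a random $c>0$. Therefore, almost surely on $E$, for large $n$,

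$$Y_n\le Y_n+a_n\le2\theta_n+1-S_n\longrightarrow-\infty.\tag{4}$$

For $m\in\mathbb N$, let $\tau=\inf\{n:Y_n+a_n>m\}$, which is a stopping time. The martingale $Y_{n\wedge\tau}$ is bounded above by $m$, so it has a finite limit almost surely. Letting $m$ vary, $Y_n$ has a finite limit almost surely on $\{\sup_n(Y_n+a_n)<\infty\}$. Together with (4), this gives $\mathbb P[E]=0$. ∎

## Appendix C: Analysis of Learning Rates That Are Well Conditioned on Average

This extension is not used above. It combines Theorem 1 with time windows like those of Dereich and Kassing. The hypothesis is a form of the persistent excitation condition of adaptive control, and it is implied by Properties 1, 2, 3 and 5.

**Proposition 2.** *Corollary 1 and Theorems 2–3 remain true if Property 5 is replaced by the following condition: there is a constant $B$ such that every $m$ has some $n>m$ with $I\preceq\sum_{k=m}^{n-1}M_k\preceq BI$.*

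*Proof.* Only the gradient step of Corollary 1 changes. The coordinate functions are test functions, so $\theta_j+\sum_{k<j}M_kg_k$ converges by Theorem 1. By (3), $\epsilon_m:=\sum_{k\ge m}g_k'M_kg_k\to0$. For a unit vector $u$ and $m\le j<n$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{k=m}^{j-1}u'M_kg_k\Big|^2\le B\epsilon_m.$$

Hence $\max_{m\le j<n}\|\theta_j-\theta_m\|\to0$ as $m\to\infty$. By (2) for $F$, also $\omega_m:=\max_{m\le j<n}\|g_j-g_m\|\to0$. Taking traces gives $\sum_{k=m}^{n-1}\lambda_k\le pB$, and so

$$\|g_m\|^2\le\sum_{k=m}^{n-1}g_m'M_kg_m\le2\epsilon_m+2pB\omega_m^2\longrightarrow0.\qquad∎$$
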